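# A short proof of asymptotic normality in semiparametric regression for circular response

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ameijeiras-Alonso and Gijbels (2026) state a central limit theorem, with bias expansions, for local polynomial likelihood estimators of the modal direction and the concentration of a circular response. We give a short, self-contained proof that treats linear and circular predictors together. The estimator is centered at the maximizer of the expected local likelihood, and both bias formulas are read from one polynomial projection. Neither concavity nor third derivatives of the log-likelihood are needed.

The published statement requires four repairs, each supported by a counterexample. The fitted values are confined to a compact set. Circular kernels must satisfy a tail condition, which the von Mises and wrapped normal kernels do. The circular remainder for derivatives is enlarged. Finally, an extra bias term appears when the degree $p_2$ for the concentration is at least twice the degree $p_1$ for the mode, and for circular predictors we require $p_2\le 2p_1+1$.

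**KEYWORDS**

asymptotic bias, directional statistics, local likelihood, orthogonal projection

## 1 | INTRODUCTION

When the response in a regression problem is an angle, both its preferred direction and its spread may change with the covariate. Ameijeiras-Alonso and Gijbels (2026), AG hereafter, model such a response with the two-piece family of Ameijeiras-Alonso et al. (2022). They estimate the modal direction and the concentration by local polynomial likelihood, using the sine polynomials of Di Marzio et al. (2009) when the predictor is also an angle. Their Theorem 1 gives the joint asymptotic normality of the fitted coefficients and two expansions of the bias.

The only proof of that theorem known to us is in Appendix D1 of AG, and it follows Fan et al. (1995). It expands the local likelihood to third order and applies a quadratic approximation lemma designed for concave criteria. It then expands the inverse of a random Hessian to second order and simplifies the result with cofactor identities. Most computations are carried out twice, once for each type of predictor.

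Several related results are available. Multiparameter local likelihood with a real covariate was studied by Aerts and Claeskens (1997) and Claeskens and Van Keilegom (2003). Kristensen and Lee (2019) allow non-concave likelihoods, with compactly supported kernels and continuous second derivatives, and use third derivatives for the second bias term. Alonso-Pena et al. (2024) treat a circular covariate in one-parameter exponential families. In the present model, the log-likelihood is not concave, its second derivative may jump, and the usual circular kernels are positive everywhere.

Our first aim is a simpler proof, which rests on two observations.

1. At the maximizer of the *expected* local likelihood, the score has mean exactly zero. Normality then needs only a first-order approximation of the Hessian, and the bias becomes a deterministic quantity.
2. The equation for this maximizer is a small perturbation of a least squares projection. Substituting the equation into itself gives both bias formulas, with no matrix inversion.

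The ingredients have precedents. The centering goes back to Huber (1967) and White (1982), and was used in local fitting by Hjort and Jones (1996) and Guerre and Sabbah (2012). The consistency argument is that of Wald (1949), on a parameter set like the one of Kristensen and Lee (2019). The form of the bias is known from Ruppert and Wand (1994) and Fan et al. (1995), and orthogonal polynomials are a familiar tool in local regression (see, e.g., Sidorenko & Riedel, 2018). We use no result from these papers or from AG. Beyond elementary analysis and probability, the proof needs only Lyapunov's central limit theorem.

Our second aim is an accurate statement, because the published one is false if read literally. We take the maximum over fits with values in a compact set. For a linear predictor and degrees $p_2<2p_1$, which includes all equal degrees, we then obtain the full published conclusion, with one bandwidth condition removed. The other cases need the further repairs listed in the abstract.

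Section 2 describes the estimator and Section 3 states the theorem. Section 4 explains why the repairs are needed, and Section 5 contains closing comments. Two lemmas and the proof are given in the Appendix.

## 2 | LOCAL LIKELIHOOD FOR CIRCULAR RESPONSE

We observe $n$ independent copies $(\Delta_i,\Phi_i)$ of $(\Delta,\Phi)$. The response $\Phi$ is an angle. The predictor $\Delta$ has density $g$ and support $S$, and is either real (the *linear case*) or an angle (the *circular case*).

Fix a family of base densities $f_c$, a function $w$ and peakedness parameters $p_L,p_R$. Let $J(\phi)=\phi+p_Lw(\phi)$ on $[-\pi,0]$ and $J(\phi)=\phi+p_Rw(\phi)$ on $[0,\pi]$. Given links $h_1,h_2$, define for $u\in\mathbb R^2$

$$
q_u(\phi)=\frac{f_c(J(\phi-m))}{C_c},\qquad m=h_1^{-1}(u_1),\quad c=h_2^{-1}(u_2). \tag{1}
$$

Here $\phi-m$ is reduced modulo $2\pi$ and $C_c$ is the normalizing constant. The conditional density of $\Phi$ given $\Delta=\delta$ is $q_{\eta(\delta)}$, where $\eta=(\eta_1,\eta_2)$ is unknown. We write

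$$
\ell(u;\phi)=\log q_u(\phi),\qquad \psi=\nabla_u\ell,\qquad \mathfrak I(u)=\int\psi\psi^\top q_u\,d\phi .
$$

Fix $\delta_0\in S$ and let $t=\delta-\delta_0$, taken in $[-\pi,\pi)$ in the circular case. The local coordinate $s$ and the weight $W$ are

$$
s\overset{\text{linear}}{=}t,\quad W(t)\overset{\text{linear}}{=}h^{-1}L(t/h);\qquad\quad s\overset{\text{circular}}{=}\sin t,\quad W(t)\overset{\text{circular}}{=}K_\nu(t).
$$

Let $\beta_{r;k}$ be the $k$th Taylor coefficient of $\eta_r$ at $\delta_0$ in the coordinate $s$. It equals $\eta_r^{(k)}(\delta_0)/k!$ in the linear case, and is AG's $\eta^*_{r,k}(\delta_0)$ in the circular case. As in AG, the degrees $p_1,p_2$ are positive integers. For a vector $\alpha=(\alpha_{r;k})$, with $r\in\{1,2\}$ and $0\le k\le p_r$, put

$$
P_\alpha(s)=\Big(\sum_{k=0}^{p_1}\alpha_{1;k}s^k,\ \sum_{k=0}^{p_2}\alpha_{2;k}s^k\Big),\qquad
\mathcal L_n(\alpha)=\sum_{i=1}^nW(t_i)\,\ell(P_\alpha(s_i);\Phi_i). \tag{2}
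$$

The Taylor approximation of $\eta$ is $\bar\eta=P_\beta$.

Choose a compact rectangle $\mathcal K=\mathcal K_1\times\mathcal K_2$. Its interior must contain $\eta(\delta_0)$ in the linear case, and the ranges of $\eta$ and $\bar\eta$ in the circular case. Any sufficiently large rectangle will do. Let $\mathcal P_n$ be the set of $\alpha$ such that $P_\alpha(s)\in\mathcal K$ for all $|t|\le h$ (linear case) or for all $t$ (circular case). The estimator is any measurable choice

$$
\hat\beta\in\operatorname*{argmax}_{\alpha\in\mathcal P_n}\mathcal L_n(\alpha). \tag{3}
$$

## 3 | THEORETICAL RESULTS

The limit involves the following kernel moments. Linear integrals run over $\{x:\delta_0+hx\in S\}$ and circular ones over $[-\pi,\pi)$.

$$
\begin{aligned}
\omega_{j,l}&\overset{\text{linear}}{=}\int x^{j+l}L(x)\,dx, &\qquad \omega_{j,l}&\overset{\text{circular}}{=}\int \theta^l\sin^j(\theta)K_\nu(\theta)\,d\theta,\\
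\tau_j&\overset{\text{linear}}{=}\int x^jL^2(x)\,dx, & \tau_j&\overset{\text{circular}}{=}\int\sin^j(\theta)K_\nu^2(\theta)\,d\theta .
\end{aligned}
$$

Let $\mu_j=\omega_{j,0}$, $U_p=(\mu_{k+l})_{0\le k,l\le p}$ and $T_p=(\tau_{k+l})_{0\le k,l\le p}$, and set

$$
\zeta_{k,j,p}=k!\sum_{l=0}^p(U_p^{-1})_{kl}\,\omega_{j,l},\qquad \xi_{k,p}=(k!)^2\,(U_p^{-1}T_pU_p^{-1})_{kk},
$$

with $\zeta_{-1,j,p}=0$. By Cramer's rule, these are the constants that AG define through determinants.

Finally, let $\rho_r(\delta)=g(\delta)\,\mathfrak I_{rr}(\eta(\delta))$. Let $V$ be the block diagonal matrix with blocks $U_{p_r}^{-1}T_{p_r}U_{p_r}^{-1}/\rho_r(\delta_0)$, $r\in\{1,2\}$. This is AG's $\boldsymbol A_{\delta_0}^{-1}\boldsymbol\Sigma_{\delta_0}\boldsymbol A_{\delta_0}^{-1}$.

### 3.1 | Regularity conditions on the conditional density

**R1.** Each $f_c$ is a positive, even, $2\pi$-periodic density, strictly decreasing on $[0,\pi]$. The map $(c,\phi)\mapsto f_c(\phi)$ is $C^2$, and $f_c(0)/f_c(\pi)$ is strictly increasing in $c$.

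**R2.** The function $w$ is $C^2$ and vanishes at $0$ and $\pm\pi$. At all other points of $[-\pi,\pi]$, $|p_Lw'|<1$ and $|p_Rw'|<1$.

**R3.** The inverse links are strictly monotone and $C^2$ on $\mathbb R$, and $h_1^{-1}$ takes values in $[-\pi,\pi)$.

### 3.2 | Assumptions for the local fit

**L1.** On $S$, $g$ and $\eta_r$ agree with functions of class $C^1$ and $C^{p_r+2}$, and $\rho_r(\delta_0)>0$. In the linear case, $\delta_0$ belongs to a non-degenerate interval contained in $S$. In the circular case, $S$ is the whole circle.

**L2.** In the linear case, $L$ is a bounded symmetric density on $[-1,1]$, $h\to0$ and $nh\to\infty$. In the circular case, $K_\nu$ is a symmetric density and $n/\xi_{k,p_r}\to\infty$ for $r\in\{1,2\}$ and $0\le k\le p_r$.

**K.** In the circular case, there is a sequence $h\to0$ such that $\sup K_\nu=O(h^{-1})$ and $\int|\theta|^jK_\nu(\theta)\,d\theta=O(h^j)$ for every $j\ge1$.

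Condition K is new. The others are taken from AG's (A1)–(D6), with three things made explicit that are used there: joint smoothness of $f_c(\phi)$, smoothness of the links, and $g(\delta_0)>0$. AG impose the condition on $\xi_{k,p_r}$ for each order $k$ under analysis, and the theorem concerns all orders jointly. We do not need their assumptions on third derivatives, or their Condition (D7), which asks for $nh^3\to\infty$ in the linear case.

**Theorem 1.** *Assume R1–R3, L1 and L2. In the circular case, assume also K and $p_2\le2p_1+1$. Put $N_j=\sqrt{nh}\,h^j$ in the linear case and $N_j=\sqrt n$ in the circular case. There are non-random $\mathcal B_{r,k}$ such that the estimator (3) satisfies*

$$
V^{-1/2}\Big(N_k(\hat\beta_{r;k}-\beta_{r;k})-\mathcal B_{r,k}\Big)_{r,k}\xrightarrow{D}N(0,I). \tag{4}
$$

*Write $p=p_r$, $\varepsilon_1=0$ and $\varepsilon_2=h^{2p_1+2}$. For $0\le k\le p$,*

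$$
\mathcal B_{r,k}=\frac{N_{p+1}}{k!}\,\beta_{r;p+1}\,\zeta_{k,p+1,p}+\frac{N_k}{h^k}\big\{o(h^{p+1})+O(\varepsilon_r)\big\}. \tag{5}
$$

*If $p-k$ is even and, in the linear case, $\delta_0$ is interior to $S$, then*

$$
\begin{aligned}
\mathcal B_{r,k}={}&\frac{N_{p+2}}{k!}\Big\{\beta_{r;p+2}\,\zeta_{k,p+2,p}+\frac{\rho_r'(\delta_0)}{\rho_r(\delta_0)}\,\beta_{r;p+1}\big(\zeta_{k,p+2,p}-k\,\zeta_{k-1,p+1,p}\big)\Big\}\\
&+\frac{N_k}{h^k}\big\{o(h^{p+2})+O(\varepsilon_r)\big\}.
\end{aligned}\tag{6}
$$

*If $p_2<2p_1$, in particular if $p_1=p_2$, the terms $O(\varepsilon_r)$ can be deleted.*

*Remark 1.* In the linear case, at an interior point or an end point of $S$, the matrix $V$ is eventually constant, and (4) is convergence to $N(0,V)$. In the circular case $V$ depends on $n$, so the limit must be standardized, as it is in AG's proof. The information $\mathfrak I$ is taken on the link scale. This is also the version used in their proof, although their Appendix A displays the information for $(m,c)$.

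## 4 | CONSIDERATIONS ON THE STATEMENT

Theorem 1 departs from the published statement in four ways, and we give a counterexample for each. All of them use the von Mises response ($p_L=p_R=0$) with AG's links $m=2\arctan u_1$ and $c=e^{u_2}$. The predictor is uniform on $[-1,1]$ or on the circle, and $\delta_0=0$. We take $h=1/\log n$, so that AG's rate conditions hold and the sampling error is smaller than every power of $h$.

Let $\kappa=I_1/I_0$ be the ratio of modified Bessel functions. If $u$ and $v$ correspond to $(m,c)$ and $(\tilde m,\tilde c)$, then

$$
\int\psi(u;\phi)\,q_v(\phi)\,d\phi=\Big(\frac{2c\,\kappa(\tilde c)}{1+u_1^2}\sin(\tilde m-m),\ \ c\,\{\kappa(\tilde c)\cos(\tilde m-m)-\kappa(c)\}\Big). \tag{7}
$$

### 4.1 | Regarding the maximizer

AG maximize $\mathcal L_n$ without restriction, but that maximum need not exist. Among the observations with positive weight, let the $j$th have the largest value of $s$. Fit $m\equiv\Phi_j$ and $\log c=a(s-s_*)$, where $s_*$ separates $s_j$ from the other values. As $a\to\infty$, the $j$th log-density tends to $+\infty$ and the others tend to $-\log 2\pi$. Hence $\sup\mathcal L_n=\infty$.

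Nothing is lost by the restriction in (3). An unrestricted maximizer that obeys the conclusion of Theorem 1 lies in $\mathcal P_n$ with probability tending to one, and then it also solves (3).

### 4.2 | Regarding the kernel

The von Mises kernel satisfies K with $h=\nu^{-1/2}$, because $2\theta^2/\pi^2\le1-\cos\theta\le\theta^2/2$. The wrapped $N(0,h^2)$ kernel also satisfies it, since its density is $O(h^{-1})$ and wrapping does not increase $|\theta|$.

Some tail condition is necessary. The wrapped Cauchy kernel with $\nu=1-h$ meets AG's assumptions. Take $p_1=p_2=1$ and $\eta_2=0$, and let $\eta_1\ge0$ be smooth, zero near $0$, and not identically zero. Then $\beta=0$ and all leading bias terms vanish. The published remainders are $o(\sqrt n\,\mu_2)$, with $\mu_2=(1-\nu^2)/2\le h$. The published theorem therefore gives $\hat\beta=o_P(h)$.

However, $K_\nu\ge h/(4\pi)$ everywhere. By (7), the mean of $n^{-1}\partial\mathcal L_n/\partial\alpha_{1;0}$ at $\alpha=0$ exceeds a positive multiple of $h$. Its standard deviation is $o(h)$, and its Lipschitz constant near $\alpha=0$ is $O_P(1)$. So no stationary point can be $o_P(h)$.

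### 4.3 | Regarding the degrees

The published theorem has no term $O(\varepsilon_2)$. Yet an error in the fitted mode makes the responses look more dispersed, and this biases the concentration by the square of that error. For $\eta_1=s^{p_1+1}$ and $\eta_2=0$, the published bias fails for **every** pair of degrees with $p_2\ge2p_1$ (Appendix B2). In particular, it fails for all the degrees that Theorem 1 excludes in the circular case.

### 4.4 | Regarding the circular remainder

In the circular case, AG give the remainder $o(\sqrt n\,\omega_{p+2,k-1})$ when $p-k$ is odd and $o(\sqrt n\,\omega_{p+3,k-1})$ when it is even. Under K, these agree with our $o$-terms for $k=0$. For $k\ge1$ they are smaller by a factor $h^{2k}$, and they can fail. Take the von Mises kernel, $p_1=p_2=1$, $\eta_1=\sin^5\theta$ and $\eta_2=0$. The published bias of $\hat\beta_{1;1}$ is $o(h^4)$, whereas the true bias has exact order $h^4$ (Appendix B2).

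## 5 | DISCUSSION

The proof is short because all second-order work is done on a deterministic equation. The random Hessian is needed only up to $o_P(1)$, which is why Condition (D7) disappears. The expected score is expanded by differentiating the density, which avoids third derivatives. This matters for the asymmetric generalized Batschelet model used by AG, where $\partial^2\ell/\partial m^2$ jumps from $-c(1+p_L)^2$ to $-c(1+p_R)^2$ at the mode.

Kristensen and Lee (2019) point out that kernels without compact support are hard to combine with a compact parameter space. Step 4 of the proof handles this in the circular case by changing the links outside $\mathcal K$.

We do not claim that K is the weakest possible kernel condition. Nor do we determine the limit law of (3) for a circular predictor with $p_2\ge2p_1+2$.

## REFERENCES

Aerts, M., & Claeskens, G. (1997). Local polynomial estimation in multiparameter likelihood models. *Journal of the American Statistical Association*, *92*, 1536–1545.

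Alonso-Pena, M., Gijbels, I., & Crujeiras, R. M. (2024). A general framework for circular local likelihood regression. *Journal of the American Statistical Association*, *119*, 2709–2721.

Ameijeiras-Alonso, J., & Gijbels, I. (2026). Semiparametric regression for circular response with application in ecology. *Scandinavian Journal of Statistics*, *53*, 54–101.

Ameijeiras-Alonso, J., Gijbels, I., & Verhasselt, A. (2022). On a family of two-piece circular distributions. *Computational Statistics & Data Analysis*, *168*, 107403.

Claeskens, G., & Van Keilegom, I. (2003). Bootstrap confidence bands for regression curves and their derivatives. *The Annals of Statistics*, *31*, 1852–1884.

Di Marzio, M., Panzera, A., & Taylor, C. C. (2009). Local polynomial regression for circular predictors. *Statistics & Probability Letters*, *79*, 2066–2075.

Fan, J., Heckman, N. E., & Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *Journal of the American Statistical Association*, *90*, 141–150.

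Guerre, E., & Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory*, *28*, 87–129.

Hjort, N. L., & Jones, M. C. (1996). Locally parametric nonparametric density estimation. *The Annals of Statistics*, *24*, 1619–1647.

Huber, P. J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, *1*, 221–233.

Kristensen, D., & Lee, Y. J. (2019). *Local polynomial estimation of time-varying parameters in nonlinear models*. arXiv:1904.05209, version of April 2019.

Ruppert, D., & Wand, M. P. (1994). Multivariate locally weighted least squares regression. *The Annals of Statistics*, *22*, 1346–1370.

Sidorenko, A., & Riedel, K. S. (2018). *Optimal boundary kernels and weightings for local polynomial regression*. arXiv:1803.06044.

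Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*, *20*, 595–601.

White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica*, *50*, 1–25.

## APPENDIX A. NOTATION AND TWO LEMMAS

### A1 The score

Call the links *tame* if both inverse links have bounded first and second derivatives and $h_2^{-1}$ takes values in a compact set of admissible concentrations. Let $\dot\psi$ be the Hessian of $\ell$ in $u$, and put $\lambda(u,v)=\int\psi(u;\phi)q_v(\phi)\,d\phi$. We often omit the argument $\phi$.

**Lemma 1.** *Assume R1–R3, with tame links.*

*(a) The functions $\ell$, $\psi$ and $\dot\psi$ are bounded. They are continuous, except that $\dot\psi_{11}$ may jump where $\phi-m\in\{0,\pi\}$ modulo $2\pi$. There it is given either one-sided value.*

*(b) If $u\ne v$, then $q_u\ne q_v$.*

*(c) The matrix $\mathfrak I(v)$ is diagonal, differentiable in $v$, and equal to $-\int\dot\psi(v)q_v$. Uniformly in $u$ and $v$,*

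$$
\lambda(u,v)=\mathfrak I(v)(v-u)+O(|v-u|^2),\qquad
\lambda_1(u,v)=(v_1-u_1)\{\mathfrak I_{11}(v)+O(|v-u|)\}. \tag{A1}
$$

*Proof.* By R2, $J$ is an increasing bijection of $[-\pi,\pi]$ that fixes $0$ and $\pm\pi$ and is $C^2$ on each half. Since $f_c$ is even and periodic, $f_c'$ vanishes at these three points for every $c$. Hence, among the derivatives of $f_c(J(\phi))$ in $(c,\phi)$ of order at most two, only $\partial_\phi^2$ can jump. Compactness and $f_c>0$ now give (a).

The unique mode of $q_u$ is $m$, and $q_u(m)/q_u(m+\pi)=f_c(0)/f_c(\pi)$ determines $c$. This gives (b).

By (a), $\psi$ and $\nabla_uq_u=\psi q_u$ are bounded and Lipschitz in $u$, uniformly in $\phi$. Differentiating $\int q_u=1$ gives $\lambda(u,u)=0$. Thus $\lambda(u,v)=\int\psi(u)(q_v-q_u)$, and expanding $q$ at $v$ gives the first formula in (A1).

Next, let $u'=(u_1,v_2)$, and let $\tilde c$ be its concentration. The substitution $x=J(\phi-m)$ shows that $\lambda_1(u,u')$ is a multiple of

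$$
\int_{-\pi}^{\pi}\frac{f_c'(x)}{f_c(x)}\,f_{\tilde c}(x)\,dx ,
$$

which is zero because the integrand is odd. So $\lambda_1(u,v)=\int\psi_1(u)(q_v-q_{u'})$, and the same expansion gives the second formula. Comparing the two formulas at $u_1=v_1$ yields $\mathfrak I_{12}=0$.

Finally, the integrands defining $\lambda$ and $\mathfrak I$ are uniformly Lipschitz in the parameter. At any given parameter value they are differentiable for all but two $\phi$. Dominated convergence therefore permits differentiation under the integral. Hence $\mathfrak I$ is differentiable, and (A1) at $u=v$ gives $\int\dot\psi(v)q_v=-\mathfrak I(v)$. ∎

### A2 The weights

Set $W(t)=0$ when $\delta_0+t\notin S$, and write

$$
y=t/h,\qquad z=s/h,\qquad Z_r=(1,z,\dots,z^{p_r})^\top,\qquad Z=\begin{pmatrix}Z_1&0\\0&Z_2\end{pmatrix},\qquad \langle F\rangle=\int F\,W\,dt .
$$

For both types of predictor, L1, L2 and K give, for large $n$,

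$$
\langle1\rangle\ge\tfrac12,\qquad hW\le C,\qquad \langle|y|^j\rangle\le C_j\quad(j\ge0). \tag{A2}
$$

For functions of $t$, we write $F=O(a_n)$ if $|F|\le Ca_n(1+|y|)^j$ on $\{W>0\}$, for some fixed $C$ and $j$. We write $F=o(a_n)$ if, in addition, $F/a_n\to0$ there uniformly for bounded $y$. For example, $Z=O(1)$ and $z=y+O(h^2)$. By the moment bounds in (A2), $F=O(a_n)$ implies $\langle F\rangle=O(a_n)$, and likewise for $o$.

**Lemma 2.** *Assume (A2). Let $F:\mathbb R^2\to[0,\infty)$ be continuous and positive away from the origin, and let $\mathcal C$ be a compact set of non-zero vectors. Then $\langle hW\,F(Z^\top b)\rangle$ and $\langle F(Z^\top b)\rangle$ are bounded away from zero for $b\in\mathcal C$ and large $n$.*

*Proof.* As $hW\le C$, it suffices to treat the first quantity, which equals $\int(hW)^2F(Z^\top b)\,dy$. By (A2), there is a fixed $a$ with $\int_{-a}^ahW\,dy\ge1/4$. Hence the set $E_n=\{|y|\le a:\ hW\ge1/(16a)\}$ has length at least $1/(8C)$.

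Suppose that the claim fails along a subsequence, with $b_n\to b\in\mathcal C$. Then $\int_{E_n}F(Z^\top b_n)\,dy\to0$. On $[-a,a]$ the integrand converges uniformly. Its limit is positive almost everywhere, because a non-zero polynomial has finitely many roots. This contradicts the lower bound on the length of $E_n$. ∎

Put $u_0=\eta(\delta_0)$ and

$$
A=g(\delta_0)\langle Z\,\mathfrak I(u_0)Z^\top\rangle,\qquad \Sigma=g(\delta_0)\langle hW\,Z\,\mathfrak I(u_0)Z^\top\rangle,\qquad \tilde V=A^{-1}\Sigma A^{-1}.
$$

By (A2) and Lemma 2 with $F=|\cdot|^2$, the eigenvalues of these matrices and of $\langle Z_rZ_r^\top\rangle$ stay in a compact subset of $(0,\infty)$.

In the linear case, $V=\tilde V$. In the circular case, $\mu_j=h^j\langle z^j\rangle$ and $\tau_j=h^{j-1}\langle hWz^j\rangle$, so

$$
V=G\tilde VG,\qquad G=\operatorname{diag}(h^{-k-1/2})_{r,k}. \tag{A3}
$$

In that case $\xi_{k,p_r}$ has exact order $h^{-2k-1}$, and L2 says that $nh^{2p_r+1}\to\infty$. In both cases, $nh\to\infty$.

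## APPENDIX B. PROOFS

### B1 Proof of Theorem 1

We use the coordinates $b_{r,k}=h^k(\alpha_{r;k}-\beta_{r;k})$, in which the fit is $u_b=\bar\eta+Z^\top b$. Write $\mathbb P_nF=n^{-1}\sum_iW(t_i)F(t_i,\Phi_i)$. If $F=O(1)$ uniformly in $\phi$, then (A2) gives

$$
\mathbb E\,\mathbb P_nF=\Big\langle g\int Fq_\eta\,d\phi\Big\rangle,\qquad \operatorname{Var}(\mathbb P_nF)=O\big((nh)^{-1}\big). \tag{B1}
$$

Let $M_n(b)=\mathbb P_n\ell(u_b)$, which equals $\mathcal L_n(\alpha)/n$, and let $M=\mathbb EM_n$.

In Steps 1–3 the links are tame, and $\hat b$ and $b^*$ are any maximizers of $M_n$ and $M$ over a fixed closed ball centered at $0$. Step 4 returns to the estimator (3).

**Step 1: consistency.** The function $M_n$ has Lipschitz constant at most $C\,\mathbb P_n\|Z\|$, whose mean is bounded. Applying (B1) on a finite net of the ball therefore gives $\sup|M_n-M|\to0$ in probability.

Both $\eta$ and $\bar\eta$ equal $u_0+O(h)$, and $g=g(\delta_0)+O(h)$. Thus, uniformly in $b$,

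$$
M(0)-M(b)=g(\delta_0)\langle F(Z^\top b)\rangle+O(h),\qquad F(v)=\int q_{u_0}\log\frac{q_{u_0}}{q_{u_0+v}} .
$$

By Jensen's inequality and Lemma 1(b), $F(v)>0$ for $v\neq0$. Lemma 2 now shows that $b^*\to0$, and that $\hat b\to0$ in probability. In particular, $\nabla M(b^*)=0$ for large $n$, and $\nabla M_n(\hat b)=0$ with probability tending to one.

**Step 2: normality.** Choose $a_n\to0$ such that $|b^*|\le a_n$ and $\mathbb P(|\hat b|\le a_n)\to1$. By Lemma 1(a) and dominated convergence,

$$
\varpi(a)=\int\sup_{|u-u_0|\le a}\|\dot\psi(u)-\dot\psi(u_0)\|\,d\phi
$$

is bounded and tends to $0$ as $a\to0$.

In the Hessian $\nabla^2M_n(b)=\mathbb P_nZ\dot\psi(u_b)Z^\top$, replace $u_b$ by $u_0$. The supremum of the error over $|b|\le a_n$ has mean at most

$$
C\Big\langle\|Z\|^2\,\varpi\Big(\sup_{|b|\le a_n}|u_b-u_0|\Big)\Big\rangle=o(1).
$$

By (B1) and Lemma 1(c), the resulting matrix has mean $-A+O(h)$, and the variances of its entries tend to zero. Hence

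$$
\mathbb E\sup_{|b|\le a_n}\|\nabla^2M_n(b)+A\|\to0 .
$$

Along any segment, $\nabla M_n$ is continuous and piecewise $C^1$. Integrate the Hessian from $b^*$ to $\hat b$, and its expectation from $0$ to $b^*$. This gives

$$
\hat b-b^*=\{A^{-1}+o_P(1)\}\nabla M_n(b^*),\qquad b^*=\{A^{-1}+o(1)\}\nabla M(0). \tag{B2}
$$

The vector $\sqrt{nh}\,\nabla M_n(b^*)$ is a sum of $n$ independent copies of $(h/n)^{1/2}WZ\psi(u_{b^*})$. These have mean exactly zero, because $\nabla M(b^*)=0$. Since $u_{b^*}=u_0+o(1)$, their covariances add up to $\Sigma+o(1)$. By (A2), their third absolute moments add up to $O((nh)^{-1/2})$.

Lyapunov's theorem states that a sum of independent centered vectors converges to $N(0,I)$ if its covariance tends to $I$ and the sum of the third absolute moments tends to zero. Applying it after multiplication by $\tilde V^{-1/2}A^{-1}$, we get

$$
\tilde V^{-1/2}\sqrt{nh}\,(\hat b-b^*)\xrightarrow{D}N(0,I). \tag{B3}
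$$

Define $\mathcal B_{r,k}=N_kh^{-k}b^*_{r,k}$. In the linear case, (B3) is (4). In the circular case, the left side of (4) is that of (B3) multiplied by $V^{-1/2}G\tilde V^{1/2}$. By (A3), this non-random matrix is orthogonal, so the limit is unchanged.

**Step 3: bias.** Let $R=\eta-\bar\eta$ be the Taylor remainder, and let $e=R-Z^\top b^*$ be the error of the population fit. Put $d=\min(p_1,p_2)\ge1$. Since $R=O(h^{d+1})$, (A1) gives

$$
\nabla M(0)=\langle gZ\lambda(\bar\eta,\eta)\rangle=O(h^{d+1}).
$$

By (B2), $b^*$ and $e$ are also $O(h^{d+1})$. Using (A1) again, the equation $\nabla M(b^*)=0$ becomes

$$
\big\langle Z_1\{\rho_1+O(h^2)\}e_1\big\rangle=0,\qquad \langle Z_2\,\rho_2\,e_2\rangle=O(h^{2d+2})=O(\varepsilon_2)+o(h^{p_2+2}). \tag{B4}
$$

Fix $r$, and write $p=p_r$, $\gamma=\rho_r'(\delta_0)/\rho_r(\delta_0)$ and $P=Z_r^\top b_r^*$. Taylor's theorem gives

$$
\frac{\rho_r}{\rho_r(\delta_0)}=1+\gamma hz+o(h),\qquad R_r=\beta_{r;p+1}(hz)^{p+1}+\beta_{r;p+2}(hz)^{p+2}+o(h^{p+2}).
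$$

Let $\Pi$ be the orthogonal projection in $L^2(W\,dt)$ onto the polynomials in $z$ of degree at most $p$. The coefficient vector of $\Pi F$ is $\langle Z_rZ_r^\top\rangle^{-1}\langle Z_rF\rangle$, so it inherits any $O$ or $o$ bound on $F$. Since $\Pi e_r=\Pi R_r-P$, both equations in (B4) take the form

$$
P=\Pi R_r+h\,\Pi\big[\{\gamma z+o(1)\}\,e_r\big]+o(h^{p+2})+O(\varepsilon_r). \tag{B5}
$$

This first gives $|b_r^*|\le C(h^{p+1}+\varepsilon_r)+Ch|b_r^*|$. Hence $b_r^*$ and $e_r$ are $O(h^{p+1}+\varepsilon_r)$. Inserting this bound in (B5) gives

$$
e_r=\beta_{r;p+1}h^{p+1}Q+O(h^{p+2}+\varepsilon_r),\qquad Q=z^{p+1}-\Pi z^{p+1}.
$$

Inserting this expression in turn, we obtain

$$
P=h^{p+1}\beta_{r;p+1}\Pi z^{p+1}+h^{p+2}\big\{\beta_{r;p+2}\Pi z^{p+2}+\gamma\beta_{r;p+1}\Pi(zQ)\big\}+o(h^{p+2})+O(\varepsilon_r). \tag{B6}
$$

It remains to read off the coefficient of $z^k$. Let $\pi_{k,j}$ be that coefficient in $\Pi z^j$, with $\pi_{-1,j}=0$. From the definition of $\zeta$ and $y=z+O(h^2)$,

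$$
\zeta_{k,j,p}\overset{\text{linear}}{=}k!\,\pi_{k,j},\qquad \zeta_{k,j,p}\overset{\text{circular}}{=}k!\,h^{j-k}\{\pi_{k,j}+O(h^2)\}.
$$

The first term of (B6) therefore gives (5).

In the circular case, and at an interior point for large $n$, the weight $W$ is even. Then $\Pi$ preserves parity, so $\Pi z^{p+1}$ contains only the powers $z^{p-1},z^{p-3},\dots$. Consequently $\pi_{k,p+1}=0$ when $p-k$ is even. Moreover, $z\,\Pi z^{p+1}$ has degree at most $p$ and is fixed by $\Pi$, whence

$$
\Pi(zQ)=\Pi z^{p+2}-z\,\Pi z^{p+1}.
$$

The coefficient of $z^k$ on the right is $\pi_{k,p+2}-\pi_{k-1,p+1}$, and (B6) gives (6). If $p_2<2p_1$, then $\varepsilon_2=o(h^{p_2+2})$, which proves the last assertion of the theorem.

**Step 4: general links.** Let $\chi_r$ be a strictly increasing $C^2$ function that equals the identity on $\mathcal K_r$ and is bounded together with its first two derivatives. The inverse links $h_r^{-1}\circ\chi_r$ are tame. For large $n$, using them leaves unchanged the conditional density where $W>0$, the function $\rho_r$ near $\delta_0$, and the values of $\mathcal L_n$ on $\mathcal P_n$.

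On $\mathcal P_n$, the polynomials $Z^\top b$ are uniformly bounded for $|z|\le1$. So, in the coordinates $b$, $\mathcal P_n$ lies in a fixed ball. Apply Steps 1–3 to this ball and the tame links.

We claim that $\hat b\in\mathcal P_n$ with probability tending to one. In the linear case, this holds because $\sup_{|t|\le h}|u_{\hat b}-u_0|=o_P(1)$. In the circular case, $nh^{2p_r+1}\to\infty$ and $p_2\le2p_1+1$ give

$$
\hat b_r=O_P\big(h^{p_r+1}+\varepsilon_r+(nh)^{-1/2}\big)=o_P(h^{p_r}).
$$

As $|z|\le1/h$, it follows that $\sup_t|u_{\hat b}-\bar\eta|=o_P(1)$, and the claim holds again.

When $\hat b\in\mathcal P_n$, the maxima of $M_n$ over $\mathcal P_n$ and over the ball coincide. The estimator (3) is then itself a maximizer over the ball. Since Steps 1–3 hold for any such maximizer, the theorem follows. ∎

### B2 Verification of the examples in Sections 4.3 and 4.4

We use the tame links of Step 4, and the von Mises kernel in the circular case. Suppose that the published statement held. Then, with probability tending to one, the fitted values would lie in the interior of $\mathcal K$. So $\hat b$ would be a stationary point of $M_n$ that tends to zero in probability. Step 2 uses nothing else about $\hat b$, and it gives $\hat b-b^*=O_P((nh)^{-1/2})$. This is smaller than every power of $h=1/\log n$, so it suffices to compute $b^*$.

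*Section 4.3.* Here $p_2\ge2p_1$ and $\eta_2=0$. The published formulas require $b^*_{2,k}=o(\varepsilon_2)$ for every even $k$. Odd powers of $z$ average to zero, so this would give $\langle e_2\rangle=o(\varepsilon_2)$.

By Step 3, $e_1=h^{p_1+1}\{Q+o(1)\}$, where $Q$ is monic of degree $p_1+1$. Equation (B5) with $R_2=0$ gives $e_2=O(\varepsilon_2)$. Expanding the second component of (7), with (A1) supplying the bound for large $|y|$, we find

$$
0=\langle\lambda_2(u_{b^*},\eta)\rangle=\kappa'(1)\langle e_2\rangle-2\kappa(1)\,\varepsilon_2\langle Q^2\rangle+o(\varepsilon_2).
$$

By Lemma 2, $\langle Q^2\rangle$ is bounded away from zero. Hence $\langle e_2\rangle$ is not $o(\varepsilon_2)$, a contradiction.

*Section 4.4.* Here $\bar\eta=0$, and (A1) gives $\lambda(\bar\eta,\eta)=(\mathfrak I_{11}(0)h^5z^5,\,0)+o(h^5)$. By the second formula in (B2),

$$
b^*_{1,1}=h^5\big\{\langle z^6\rangle/\langle z^2\rangle+o(1)\big\}.
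$$

The bias $b^*_{1,1}/h$ of $\hat\beta_{1;1}$ thus has exact order $h^4$. Since $\beta_{1;2}=\beta_{1;3}=0$, the published formula makes it $o(\omega_{4,0})=o(h^4)$, again a contradiction. ∎
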